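# A Short Analysis of Entity Resolution Using an Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two standard strategies for entity resolution (ER) use noisy similarity scores to choose which record pairs to submit to an oracle, and skip the pairs that transitivity decides. Firmani, Saha and Srivastava showed that, under their edge noise model, both strategies ask $O(\log^2 n)$ times the minimum number of questions in expectation. We give a short, self-contained proof that improves the factor to $O(\log n)$. For the edge-ordering strategy, the proof consists of one counting argument and one geometric series. We also show that the new factor is tight for both strategies.

## 1. INTRODUCTION

Entity resolution (ER) groups a collection of $n$ records according to the entities they describe. When software cannot do this reliably, pairs of records can be sent to an *oracle*, such as a human expert, who says whether they match. Questions are costly, so a strategy orders them by machine-computed scores and omits those whose answers follow from earlier ones. The strategy $s_{\text{wang}}$ of Wang et al. [10] goes through the pairs from highest score to lowest. The strategy $s_{\text{vesd}}$ of Vesdapunt et al. [9] inserts one record at a time, trying its most similar predecessors first.

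Both strategies can be far from optimal on adversarial scores. Firmani, Saha and Srivastava [3] explained their good behavior in practice with a random model of the scores, the *edge noise model*, which has noise parameters $\alpha$ and $\beta$. Their main theorem [3, Theorem 1] states that, for $\alpha\le n/2$ and $\beta=O(\log n)$, the expected number of questions of $s_{\text{wang}}$ is within a factor $O(\log^2 n)$ of the minimum. Their Theorem 2 states the same for $s_{\text{vesd}}$.

A small example shows the idea of our proof. Take the records ($r_a$) Mercury, the planet, ($r_b$) Planet Mercury, ($r_c$) Sol I, ($r_d$) Mercury, the element, and ($r_e$) Element 80. The first three describe one entity and the last two another. Suppose that only $(r_a,r_b)$, $(r_a,r_d)$ and $(r_d,r_e)$ have high scores. After asking these, $s_{\text{wang}}$ holds the planet in two pieces, $\{r_a,r_b\}$ and $\{r_c\}$, and the element in one. Whatever it does next, it can receive at most $2\cdot 1$ further negative answers.

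We count the pieces by their first records, here $r_a$, $r_c$ and $r_d$. Such a record has a low score with *every* earlier record of its entity, and the probability of this falls geometrically along the list. An entity of any size therefore has a constant expected number of pieces.

### 1.1 Contributions

First, we prove that $s_{\text{wang}}$ has approximation factor $4+\beta/2$ (Theorem 1). This implies the main theorem of [3] with one logarithm to spare. The proof treats all cluster sizes alike, uses no tail bound, and relies on no earlier result.

Second, the same count and one union bound give the factor $O(\beta+\log n)$ for $s_{\text{vesd}}$, in whatever order the records are inserted (Theorem 2). This implies the second theorem of [3].

Third, we show that the worst-case factor of both strategies in the model is $\Theta(1+\beta)$ for $\beta\le\sqrt n$ (Propositions 1 and 2). The two theorems do not depend on this part.

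### 1.2 Related Work

The closest works are those of Firmani et al. [3], whose model and notation we adopt, and of Mazumdar and Saha [7].

**Edge ordering.** The proof in [3] separates the clusters at size $4\log n$. For a large cluster, it follows the run up to the last merge and applies a tail estimate to the best score across the final cut, a cut which itself depends on the scores. Between small clusters it pays for every record pair, which causes the squared logarithm. We keep its threshold $0.1$ and its count of the non-matching pairs above that threshold. One expectation replaces the rest.

Mazumdar and Saha [7, Theorem 2] treat general score distributions. They estimate the cost of each successive merge until every cluster has at most $s$ pieces, pay $\binom k2s^2$ for the pairs of remaining pieces of the $k$ clusters, and optimize over $s$. We also pay for pairs of pieces, but count them directly at a single moment, with no sum over merges and no cutoff.

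**Node ordering.** Both [3] and [7] examine the scores between a new record and the earlier records of its cluster. The rate in our Theorem 2 can be read off from the formula in [7, Theorem 3], whose derivation treats the insertion order as unrelated to the scores. Our proof allows any dependence between them.

**Probabilistic tools.** Counting the vertices that precede all their neighbors is a standard device, familiar from the probabilistic proof of Turán's theorem [1]. The union bound in Theorem 2 is Erdős's bound on cliques in a random graph [2]. The coupling in Proposition 1 proves a special case of Harris's inequality [6].

**Other settings.** Different strategies and information-theoretic lower bounds appear in [8]. Oracles that make mistakes are studied in [4, 5].

### 1.3 Outline

Section 2 defines the problem and Section 3 the strategies. Section 4 contains the noise model and the proofs.

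## 2. PROBLEM FORMULATION

A set $V$ of $n$ records, or *nodes*, is partitioned into unknown clusters $c_1,\dots,c_k$. Every pair of distinct nodes is an *edge* and has a known score $p(u,v)\in[0,1]$. An edge is *matching* if its ends lie in one cluster. A *question* submits an edge to the oracle, which never errs. The question is *positive* if the edge is matching and *negative* otherwise.

Let $T$ be the set of answers received so far. The connected components formed on $V$ by the positive answers are the *$T$-clusters*. An edge is *inferable* if its ends lie in one $T$-cluster, or in two $T$-clusters joined by a negative answer. An inferable edge stays inferable. Since answers are correct, a matching edge is inferable only when its ends lie in one $T$-cluster.

A strategy asks non-inferable edges until none is left. Let $t_R$ be its number of questions. Each positive answer merges two $T$-clusters, so exactly $n-k$ questions are positive. Each pair of clusters needs a negative answer. The minimum number of questions is therefore

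$$t_R^*=n-k+\binom k2=n-1+\binom{k-1}{2}\ \ge\ n-1 .$$

When the scores are random, a strategy has *approximation factor* $\gamma$ if $\mathsf E[t_R]\le\gamma\,t_R^*$ for every partition. This is the guarantee considered in [3].

## 3. ORACLE STRATEGIES

In both strategies, ties between edges may be broken arbitrarily.

**Wang et al.** At every step, $s_{\text{wang}}$ asks a non-inferable edge of highest score.

**Vesdapunt et al.** The strategy $s_{\text{vesd}}$ gives each node a turn, in non-increasing order of $p_s(v)=\sum_{u\ne v}p(u,v)$. Let $P$ be the set of nodes before $v$. During the turn of $v$, the strategy repeatedly asks a highest-scoring non-inferable edge between $v$ and $P$, until there is none.

When the turn begins, all edges within $P$ are inferable, so the $T$-clusters in $P$ are the nonempty sets $c_i\cap P$. Hence a positive answer ends the turn, and the turn contains at most $k-1$ negative questions.

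## 4. ANALYSIS OF STRATEGIES

In the edge noise model [3, Section 5], the partition is fixed and the scores are drawn independently, with parameters $\alpha,\beta\in[0,n]$. A matching edge scores above $0.7$, except that with probability $\alpha/n$ its score is uniform on $[0,0.7)$. A non-matching edge scores below $0.1$, except that with probability $\beta/n$ its score is uniform on $(0.1,1]$. The distributions are otherwise unspecified.

Call an edge, or a question, *high* if its score exceeds $0.1$, and *low* otherwise. Besides independence, our upper bounds use only two facts:

- a non-matching edge is high with probability $\beta/n$;
- a matching edge is low with probability at most $1/2$ (the exact value is $\alpha/(7n)$).

### 4.1 Bounding Total Number of Questions

Given an ordering of $V$, call a node a *leader* if it has no high edge to an earlier node of its own cluster. Let $\ell_i$ be the number of leaders in $c_i$, and let $L$ be the number of low negative questions.

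**Analysis of edge ordering.**

THEOREM 1. *Under the edge noise model, $s_{\text{wang}}$ has approximation factor $4+\beta/2$. In particular, the factor is $O(\log n)$ when $\beta=O(\log n)$.*

PROOF. There are $n-k$ positive questions. The expected number of high non-matching edges, asked or not, is at most $\frac\beta n\binom n2\le\frac\beta2t_R^*$. Thus

$$\mathsf E[t_R]\ \le\ n-k+\frac\beta2\,t_R^*+\mathsf E[L].\tag{1}$$

Fix an ordering of $V$ before the scores are drawn. Consider the first moment at which all high edges are inferable. No low question has been asked yet, and every high matching edge lies inside a $T$-cluster. The first node of each $T$-cluster is therefore a leader, so $c_i$ consists of at most $\ell_i$ $T$-clusters. Between any two of these sets, at most one more question is asked, since its answer makes all edges between them inferable. Hence

$$L\ \le\ \sum_{i<j}\ell_i\,\ell_j .$$

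The $r$-th node of a cluster is a leader only if $r-1$ specified matching edges are all low, so

$$\mathsf E[\ell_i]\ \le\ 1+\tfrac12+\tfrac14+\cdots\ =\ 2 .$$

The $\ell_i$ depend on disjoint sets of scores, so they are independent and $\mathsf E[L]\le4\binom k2$. Substituting in (1) gives $\mathsf E[t_R]\le(4+\beta/2)\,t_R^*$. □

**Analysis of node ordering.** Inequality (1) holds for every strategy, so only $L$ needs a new estimate.

THEOREM 2. *Under the edge noise model, $s_{\text{vesd}}$ has approximation factor $4+8\log_2n+\beta/2$. This remains true if the order of turns is an arbitrary function of the scores.*

PROOF. Define leaders by the order of turns. A node $v$ that is not a leader has a high matching edge to an earlier node. That edge stays non-inferable until $v$ gets the positive answer that ends its turn, so every question in the turn is high. Thus low questions occur only in the turns of leaders, and

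$$L\ \le\ (k-1)\sum_i\ell_i .\tag{2}$$

Any two leaders of one cluster are joined by a low edge. Let $m=\lceil4\log_2n\rceil+1$. A union bound over the $m$-subsets of $c_i$ gives

$$\Pr[\ell_i\ge m]\ \le\ n^m\,2^{-m(m-1)/2}\ \le\ n^{-m}\ \le\ 1/n .$$

Since $\ell_i\le n$, we get $\mathsf E[\ell_i]\le(m-1)+1=m$. By (2), $\mathsf E[L]\le2m\binom k2$. By (1), the factor is at most $2m+\beta/2\le 4+8\log_2n+\beta/2$. □

This completes the proof of both theorems of [3].

### 4.2 Tightness of the Bounds

The term $\log_2 n$ in Theorem 2 can be removed for the order that $s_{\text{vesd}}$ actually uses.

PROPOSITION 1. *If turns follow $p_s$, with ties broken by an ordering chosen independently of the scores, then $s_{\text{vesd}}$ has approximation factor $8+\beta/2$.*

PROOF. Fix the tie-breaking order, a cluster $c_i$ and $r\le|c_i|$. Let $S$ be the random set of the first $r$ nodes of $c_i$. For a fixed $r$-set $A\subseteq c_i$ and $v\in A$, let $B_{A,v}$ be the event that the $r-1$ edges from $v$ to the rest of $A$ are all low. We claim that

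$$\Pr[S=A\text{ and }B_{A,v}]\ \le\ 2^{-(r-1)}\Pr[S=A].\tag{3}$$

We may assume $\Pr[B_{A,v}]>0$. Draw the scores $p$, and obtain $p'$ by independently redrawing each high one among those $r-1$ scores, conditioned on being low. Then $p'$ has the distribution of $p$ given $B_{A,v}$. Passing from $p'$ back to $p$ can only raise $p_s$ on $A$, and leaves it unchanged elsewhere. So $S=A$ under $p'$ implies $S=A$ under $p$. Hence $\Pr[S=A\mid B_{A,v}]\le\Pr[S=A]$, which proves (3).

Summing (3) over $A$ and $v$ shows that the $r$-th node of $c_i$ is a leader with probability at most $r2^{-(r-1)}$. Thus $\mathsf E[\ell_i]\le\sum_{r\ge1}r2^{-(r-1)}=4$. Now (2) gives $\mathsf E[L]\le8\binom k2$, and (1) finishes the proof. □

The term linear in $\beta$ cannot be removed for either strategy.

PROPOSITION 2. *Let $n=k^2$ with $k\ge2$, and let $\beta\le k$. For every $\alpha$, there is an instance of the edge noise model on which both strategies satisfy $\mathsf E[t_R]\ge\frac{\beta}{27}\,t_R^*$.*

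PROOF. Take $k$ clusters of size $k$, so that $t_R^*=\frac32(n-k)$. Let the matching scores above $0.7$ be uniform on $(0.7,0.8]$. Call an edge *misleading* if its score exceeds $0.8$. Only non-matching edges can be misleading, each with probability $\rho=2\beta/(9n)$.

Call a misleading edge *isolated* if no other misleading edge shares an end with it and joins the same two clusters. Each of the $n(n-k)/2$ non-matching edges is misleading and isolated with probability at least $\rho(1-2k\rho)\ge\rho/2$. The expected number of such edges is therefore at least $\beta(n-k)/18=\beta t_R^*/27$. It remains to show that both strategies ask all of them.

The strategy $s_{\text{wang}}$ considers all misleading edges before any matching edge. During this time the $T$-clusters are singletons, so it skips none.

For $s_{\text{vesd}}$, let $(u,v)$ be misleading and isolated, with $u$ before $v$. During the turn of $v$, this edge stays non-inferable until $v$ is compared with a node of its own cluster or of the cluster of $u$. Every such edge other than $(u,v)$ has score at most $0.8$, so the first one asked is $(u,v)$. □

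## 5. CONCLUSION

The guarantees of Firmani et al. follow from counting the records that have no high score with an earlier record of their entity. The count improves their factor from $O(\log^2n)$ to $O(\log n)$. Since $t_R\ge t_R^*$ always holds, Theorem 1 and the two propositions determine the worst-case factor of both strategies as $\Theta(1+\beta)$ for $\beta\le\sqrt n$.

Our results concern the total number of questions put to a correct oracle. We leave open whether a similar count helps with progressive recall, the other objective studied in [3], or with an oracle that errs.
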